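\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Corollary}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\newtheorem{ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lag}{lag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\VMPUM}{VMPUM}

\title{The order of exact linear models over the difference algebra:\\
a sharp decidability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

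\begin{document}

\maketitle

\begin{abstract}
The variant most powerful unfalsified model ($\VMPUM$) of a polynomial signal
on $\N_0^n$ is the solution set of all linear difference equations with
polynomial coefficients that the signal satisfies. For a signal of degree $d$,
equations of order $d+1$ suffice to represent it. We determine how far an
algorithm can lower this order. For a single signal with rational coefficients,
the number of variables being unrestricted, the existence of a representation
of order at most $r\ge1$ is decidable if and only if $d\le 2r$. Thus one can
always compute a representation whose order is minimal or at most
$\lceil d/2\rceil$. On the other hand, for each $d\ge3$, every algorithm that
computes the $\VMPUM$ returns order at least $\lceil d/2\rceil$ for infinitely
many signals of degree $d$ that have a first order representation. An
asymptotic version of the lower bound holds in a fixed number of variables. For
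finite sets of vector-valued signals, the lower bound rises to $d$.
\end{abstract}

Key words: linear exact modeling, difference algebra, annihilator, lag,
Hilbert's tenth problem.

MSC 2020 classification: 93B25, 39A14, 68W30, 03D35.

\tableofcontents

\section{Introduction}

In linear exact modeling, one observes some signals and looks for linear
equations that admit these signals and as few others as possible. A model can
be represented by many systems of equations. In discrete time, a basic measure
of the size of a representation is its order, or lag, which tells how far apart
the samples occurring in one equation may be. For one-dimensional systems with
constant coefficients, models of least complexity are constructed in
\cite{AW,KW}. Multidimensional discrete models with constant coefficients are
treated in \cite{Z}.

Schindelar, Levandovskyy and Zerz \cite{SLZ} allow polynomial coefficients.
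Working over Ore algebras, they compute the resulting variant most powerful
unfalsified model ($\VMPUM$) of polynomial signals, both by noncommutative
Gr\"obner bases and by commutative syzygies. Over the Weyl algebra, this model
is just the linear span of the data \cite{ZLS}, and the same holds over the
difference algebra (Corollary~\ref{span} below). So the model itself cannot be
made more precise. Its representation, however, may be far from the best one.
The syzygy method of \cite[Section~6]{SLZ} uses all nonzero differences of the
signal, and the order it can guarantee for a signal of degree $d$ is $d+1$.
Often order one is enough. We ask how much of this gap can be closed by an
algorithm.

To state the question precisely, let $\Omega\subset\Q[t_1,\dots,t_n]^m$ be a
finite nonempty set of nonzero signals, viewed as functions $\N_0^n\to\C^m$.
Degree means total degree. An equation of \textbf{order} at most $r$ has the
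form
\begin{equation}\label{equation}
\sum_{\alpha\in\N_0^n,\ |\alpha|\le r}R_\alpha(t)\,w(t+\alpha)=0
\quad\mbox{for all } t\in\N_0^n,
\end{equation}
where the $R_\alpha$ are polynomial row vectors and
$|\alpha|=\alpha_1+\dots+\alpha_n$. Let $\B_r(\Omega)$ consist of all
$w:\N_0^n\to\C^m$ that solve every equation of order at most $r$ satisfied by
$\Omega$. The $\VMPUM$ of $\Omega$ is $\B^V_\Omega=\bigcap_r\B_r(\Omega)$, and
we define the \textbf{lag} of $\Omega$ by
$$\lag(\Omega)=\min\{r\ge1\mid \B_r(\Omega)=\B^V_\Omega\}.$$
This is the least order of a kernel representation of the $\VMPUM$, that is, of
a finite system of equations whose solution set is $\B^V_\Omega$. For
$\Omega=\{p\}$ we write $\B_r(p)$ and $\lag(p)$. By $\one_b$ we denote the
indicator function of a point $b$.

\begin{ex}
Let $m=n=1$ and $d\ge1$.
\begin{enumerate}
\item The solutions of $t^dw(t+1)=(t+1)^dw(t)$ are the multiples of $t^d$.
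Hence $\lag(t^d)=1$.
\item Let $p=(t-1)\cdots(t-d)$. If $p$ satisfies (\ref{equation}) with $r=d$,
then $R_0(0)=0$. Hence $\one_0\in\B_d(p)$, and Corollary~\ref{span} gives
$\lag(p)=d+1$.
\end{enumerate}
Thus the bound $d+1$ is attained, and a better method has to adapt the order to
the signal.
\end{ex}

We show that such an adaptation is possible down to half the degree, and no
further. The results, stated in full in Theorems~\ref{threshold}
and~\ref{algorithms}, are the following.
\begin{enumerate}
\item For single signals of degree at most $d$ in arbitrarily many variables,
the condition $\lag(p)\le r$ is decidable if and only if $d\le2r$.
\item For a single signal of degree $d$, one can compute a kernel
representation of order at most $\max\{\lag(p),\lceil d/2\rceil\}$. For every
$d\ge3$ the term $\lceil d/2\rceil$ is optimal, even on scalar signals of lag
one. Here the number of variables depends on $d$.
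\item Let $0<\varepsilon<1$. In a number of variables depending only on
$\varepsilon$, and for large $d$, every algorithm returns order greater than
$d/2-d^\varepsilon$ for some signals of degree $d$ and lag at most
$d^\varepsilon$.
\item For finite sets of vector-valued signals of degree at most $d$, where
$d\ge2$, every algorithm returns order at least $d$ for some sets of lag one.
So in the full generality of \cite{SLZ}, at most one unit can be saved.
\end{enumerate}

Hilbert's tenth problem is a familiar source of undecidability for linear
functional equations, see \cite{DL,AP12}. Related results for equations with
computable coefficients are in \cite{APo}. If the system may be prescribed
freely, then undecidability is immediate in our signal space, since
$Q(t)w(t)=0$ has a nonzero solution exactly when $Q$ has a zero in $\N_0^n$.
In the modeling problem only the signal is prescribed. We have to control all
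its equations of order $r$, and to do so with a signal of degree $2r+1$,
whatever the degree of $Q$ may be.

On the positive side, the link between first order recurrences and the
connectivity of sets of lattice points is known from the theory of
hypergeometric terms \cite{P,AP08}. We borrow this idea, as well as the sorting
of irreducible factors by their translation symmetries \cite{P}. Annihilators
truncated at a given order also occur in $D$-module theory, see
\cite[Section~8.1]{ABLMS}. There one compares modules rather than solution
sets, which makes an essential difference (Remark~\ref{contrast}). We know of
no earlier result on the computability of the lag of the $\VMPUM$.

\section{Models of bounded order}

Let $A=\C[t_1,\dots,t_n]$. The difference algebra $\mathcal{S}_n$ is generated
over $A$ by $\Delta_1,\dots,\Delta_n$, or equivalently by the shifts
$s_i=\Delta_i+1$, which act by $(s_i\bullet w)(t)=w(t+e_i)$. Put
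$$T_r=\{\alpha\in\N_0^n\mid|\alpha|\le r\}.$$
The same symbol will be used in other dimensions. For $a\in\N_0^n$, we call
$a+T_r$ a \textbf{window} of order $r$. By Newton interpolation, every function
on such a window is the restriction of exactly one polynomial of degree at
most~$r$.

Equation (\ref{equation}) reads $R\bullet w=0$ with
$R=\sum_{\alpha\in T_r}R_\alpha s^\alpha$. The rows $R$ of this form that
annihilate $\Omega$ make up a syzygy module over $A$. A finite generating set
with rational coefficients, and hence a kernel representation of
$\B_r(\Omega)$ of order at most $r$, can be computed \cite{GP}.

\begin{Lemma}\label{windows}
Let $V$ be the $\C$-linear span of $\Omega$ and let $r\ge1$.
\begin{enumerate}
\item If $w$ agrees on each window of order $r$ with some element of $V$, then
$w\in\B_r(\Omega)$.
\item If no nonzero element of $V$ vanishes on the window $a+T_r$, then each
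$w\in\B_r(\Omega)$ agrees on this window with a unique element of $V$.
\item If no nonzero element of $V$ vanishes on any window of order $r-1$, then
$\B_r(\Omega)=V$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. The value $(R\bullet w)(a)$ depends only on the restriction of $w$ to
$a+T_r$.

2. For a signal $w$, stack the vectors $w(t+\alpha)$, $\alpha\in T_r$, into a
column $\mathbf{w}(t)$. Let $P(t)$ be the matrix formed by these columns for a
basis of $V$. Since $P(a)$ has full column rank, some rows of $P$ form a square
matrix $P_0$ with $\det P_0(a)\ne0$. Let $\mathbf{w}_0$ consist of the same
rows of $\mathbf{w}$. The equations
$$\det(P_0)\,\mathbf{w}=P\adj(P_0)\,\mathbf{w}_0$$
have order at most $r$ and hold on $V$. Evaluating them at $a$ gives the claim.

3. The windows $a+T_r$ and $a+e_i+T_r$ both contain $a+e_i+T_{r-1}$. So the
element of $V$ provided by part 2 does not depend on $a$.
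\end{proof}

Part 3 with $r=d+1$ gives the discrete counterpart of the result of \cite{ZLS}.

\begin{Corollary}\label{span}
If all signals in $\Omega$ have degree at most $d$, then $\B^V_\Omega$ is the
span of $\Omega$, and $\lag(\Omega)\le d+1$.
\end{Corollary}

\begin{remark}\label{contrast}
Two neighboring questions have easy answers.
\begin{enumerate}
\item The least order of a generating set of the annihilator module, denoted by
$\ker(\kappa_p)$ in \cite{SLZ}, is computable: for $r=1,2,\dots$, compare the
module generated in order at most $r$ with the whole one, using Gr\"obner
bases. This number is only an upper bound for the lag, because different
modules can have the same solution set.
\item For the Weyl algebra acting on $\mathcal{C}^\infty(\R^n,\C)$, a single
scalar signal $p\ne0$ is always modeled exactly by the first order equations
$p\,\partial_iw=w\,\partial_ip$. Indeed, on a line on which $p$ is not
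identically zero, $w/p$ is constant between the zeros of $p$. The constants
agree, since $w$ is smooth and $p$ vanishes to finite order.
\end{enumerate}
\end{remark}

\section{Signals built from Diophantine equations}

By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{M}, there is
an integer polynomial $P(\nu,\xi)$ such that the set of $\nu\in\N_0$ for which
$P(\nu,\cdot)$ has an integer zero is not recursive. Replace each unknown by a
difference of two new unknowns. This gives a computable sequence of polynomials
$Q_\nu\in\Z[\xi_1,\dots,\xi_k]$ of degree at most $\kappa$, with $k$ and
$\kappa$ fixed, such that each $Q_\nu$ is either
\begin{itemize}
\item \textbf{unsolvable}, that is, without zeros in $\Z^k$, or
\item \textbf{solvable}, that is, with infinitely many zeros in $\N_0^k$,
\end{itemize}
and no algorithm decides which case holds. In this section, $Q$ denotes a
member of the sequence.

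\subsection{A polynomial matrix}

First we move the degree of $Q$ into the size of a matrix. Let
$x=(x_1,\dots,x_k)$ and let $\zeta$ be a further variable.

\begin{Lemma}\label{matrix}
There is a positive integer $c_0$ with the following property. From $Q$ and
$r\ge1$ one can compute matrices $M\in\Z[x]^{h\times l}$ and
$G\in\Z[x,\zeta]^{1\times l}$, with $h,l\le(r+1)^{c_0}$ and with entries of
degree at most $r$, such that:
\begin{enumerate}
\item If $Q$ is unsolvable, then $M(x)$ has rank $l$ for every $x\in\Z^k$.
\item Let $a\in\Z^k$ and suppose that $Q$ has a zero in $a+T_r$. Then for every
$f\in\C[x,\zeta]$ of degree at most $r$ there is $v\in\C^l$ with
$$Gv=f\quad\mbox{and}\quad M(x)v=0\ \mbox{ for all }x\in a+T_{r-1}.$$
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\tilde Q(\xi)=\prod_{\alpha\in T_r}Q(\xi+\alpha)$ and
$N=r+\kappa(r+1)^k$. Let $U$ be the space of polynomials of degree at most $N$
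in each $\xi_i$. Consider the following elements of $U$:
\begin{align}
&\xi^\mu\prod_{j=0}^{r-1}(\xi_i-x_i+j),
&&1\le i\le k,\quad\mu\in\{0,\dots,N\}^k,\quad\mu_i\le N-r,\label{first}\\
&\xi^\mu\,\tilde Q(\xi),
&&\mu\in\{0,\dots,r-1\}^k.\label{second}
\end{align}
Let the rows of $M^0(x)$ be their coefficient vectors in the monomial basis of
$U$, the monomial $1$ coming first. The entries have degree at most $r$ in $x$.

Fix $x\in\Z^k$. By division with remainder, the polynomials (\ref{first}) span
the kernel of the restriction of $U$ to the grid $x-\{0,\dots,r-1\}^k$. If $Q$
is unsolvable, then $\tilde Q$ has no zero on this grid, so the restrictions of
the polynomials (\ref{second}) span all functions on it. Then the two families
together span $U$, and $M^0(x)$ has full column rank.

In the situation of part 2, all polynomials (\ref{first}) and (\ref{second})
vanish at $\xi=a$ whenever $x\in a+T_{r-1}$. For these $x$, the kernel of
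$M^0(x)$ therefore contains the vector $v^0=(a^\mu)_\mu$, whose first entry
is~$1$.

Now let $M$ be block diagonal, with one copy of $M^0$ for each monomial of
degree at most $r$ in $x,\zeta$. Let the corresponding block of $G$ have this
monomial as its first entry, followed by zeros. Then part 1 holds. For part 2,
take as the blocks of $v$ the multiples of $v^0$ by the coefficients of $f$.
Finally, the size of $M$ is bounded by a polynomial in $r$ that depends only on
$k$ and $\kappa$.
\end{proof}

\subsection{A single signal}

The next theorem contains a parameter $g$. The choice $g=1$ gives the least
degree, whereas larger values reduce the number of variables.

\begin{Th}\label{single}
Let $r,g,u,d$ be positive integers with
$$d\ge2r+2g-1\quad\mbox{and}\quad\binom{u+g-1}{g}\ge(r+1)^{c_0},$$
and put $n=k+2u+2$. From $Q$ one can compute $p\in\Z[t_1,\dots,t_n]$ of degree
$d$ such that:
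\begin{enumerate}
\item If $Q$ is unsolvable, then $\lag(p)\le g$.
\item If $Q$ is solvable, then $\B_r(p)$ is infinite-dimensional, and hence
$\lag(p)>r$.
\end{enumerate}
\end{Th}

\begin{proof}
Write $t=(x,y,z)$ with $y=(y_0,\dots,y_u)$ and $z=(z_0,\dots,z_u)$, and put
$$\eta=y_0+\dots+y_u,\qquad\zeta=z_0+\dots+z_u.$$
Take $M$ and $G$ from Lemma~\ref{matrix}, and let $M_1,\dots,M_h$ be the rows
of $M$. By the assumption on $u$, we can choose a column $Y$ of $l$ distinct
monomials of degree $g$ in $y_1,\dots,y_u$, and distinct monomials
$Z_1,\dots,Z_h$ of degree $g$ in $z_1,\dots,z_u$. Note that $y_0$ and $z_0$ do
not occur in them. With
$$E(\zeta)=\prod_{j=0}^{d-1}(\zeta-j),\qquad
\Pi(\eta)=\prod_{j=1}^{r-1}(j-\eta),$$
define
\begin{equation}\label{signal}
p=E(\zeta)+\Pi(\eta)\Big[(r-\eta)\,G(x,\zeta)+\sum_{i=1}^hZ_i\,M_i(x)\Big]Y.
\end{equation}
The second summand has degree at most $(r-1)+(r+g)+g\le d$, and its degree in
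$z$ is at most $\max\{r,g\}<d$. So $p$ has degree $d$.

1. Let $Q$ be unsolvable and fix $a\in\N_0^n$. In the local ring of rational
functions defined at $a$, let $I$ be the ideal generated by the shifts
$$p(x,y,z+\beta),\qquad\beta\in\N_0^{u+1},\quad|\beta|=g.$$
We claim that $p\in I$.

Let $Z_i=z_1^{\mu_1}\cdots z_u^{\mu_u}$. The operator
$\prod_{j=1}^u(s_{z_j}-s_{z_0})^{\mu_j}$ is a linear combination of the shifts
just named. It maps a product $\phi(x,y,\zeta)\,\psi(z_1,\dots,z_u)$ to
$\phi(x,y,\zeta+g)\,(\Delta^\mu\bullet\psi)$. Hence it maps $p$ to
$\mu!\,\Pi(\eta)M_i(x)Y$, and so all entries of $\Pi(\eta)M(x)Y$ lie in $I$. By
Lemma~\ref{matrix}(1), $M$ has a left inverse over the local ring. Thus the
entries of $\Pi(\eta)Y$ lie in $I$. Now (\ref{signal}) shows that
$E(\zeta+g)\in I$ and that $p\equiv E(\zeta)$ modulo $I$. For $j\ge0$ we have
$$(\zeta+j+1)\,E(\zeta+j)=(\zeta+j+1-d)\,E(\zeta+j+1),$$
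and $\zeta+j+1$ is a unit, because $a\in\N_0^n$. Therefore $E(\zeta)\in I$,
which proves the claim.

Clearing denominators, we obtain an equation of order at most $g$ for $p$. It
shows that for all $w\in\B_g(p)$,
\begin{equation}\label{backward}
w(a+(0,0,\beta))=0\ \mbox{ whenever }|\beta|=g
\qquad\Longrightarrow\qquad w(a)=0.
\end{equation}

Let $w\in\B_g(p)$ and $L\in\N_0$. For bounded $x,y$ and large $\zeta$, the term
$E(\zeta)$ dominates in (\ref{signal}). So there is $\zeta_0$ such that $p$ has
no zero on
$$\Sigma_L=\{(x,y,z)\in\N_0^n\mid\mbox{all }x_i,y_j\le L,\ \zeta\ge\zeta_0\}.$$
This set is connected by unit steps, and $w$ satisfies the equations
$p(t)w(t+e_i)=p(t+e_i)w(t)$. Hence $w=cp$ on $\Sigma_L$ for a constant $c$,
which does not depend on $L$ because any two of these sets meet. Apply
(\ref{backward}) to $w-cp$. By descending induction on $\zeta$, we get $w=cp$
at all points with $x_i,y_j\le L$. As $L$ is arbitrary, $\B_g(p)=\C p$.

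2. Let $x^*\in\N_0^k$ be a zero of $Q$ and put $b=(x^*,0,0)$. It suffices to
show that $\one_b\in\B_r(p)$. So suppose that
\begin{equation}\label{identity}
\sum_{\alpha\in T_r}R_\alpha(t)\,p(t+\alpha)=0,
\end{equation}
which is an identity of polynomials. We must prove $R_{b-\hat a}(\hat a)=0$ for
every window $\hat a+T_r$ containing $b$. Since $\hat a\in\N_0^n$, such a
window has $\hat a=(a,0,0)$ with $x^*\in a+T_r$.

Restrict (\ref{identity}) to the affine subspace of $\C^n$ given by $x=a$,
$z=0$, $\eta=0$. It has the coordinates $y_1,\dots,y_u$, and its origin is
$\hat a$. Write $\alpha=(\alpha_x,\alpha_y,\alpha_z)$. At the point $t+\alpha$,
the functions $\eta$ and $\zeta$ take the values $|\alpha_y|$ and
$|\alpha_z|\le r<d$. In particular $E$ vanishes there. If $0<|\alpha_y|<r$,
then $\Pi$ vanishes too. If $|\alpha_y|=r$, then $\alpha_z=0$ and the bracket
in (\ref{signal}) vanishes. So only the terms with $\alpha_y=0$ remain, and for
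them $p(t+\alpha)=F_\alpha Y$ with the constant row
$$F_\alpha=r!\,G(a+\alpha_x,|\alpha_z|)
+(r-1)!\sum_{i=1}^hZ_i(\alpha_z)\,M_i(a+\alpha_x).$$
Comparing the terms of degree $g$ in $y_1,\dots,y_u$, we find
\begin{equation}\label{rows}
\sum_{\alpha\in T_r,\ \alpha_y=0}R_\alpha(\hat a)\,F_\alpha=0.
\end{equation}

Let $f(x,\zeta)$ be the polynomial of degree at most $r$ that equals $1$ at
$(x^*,0)$ and $0$ at the other points of $(a,0)+T_r\subset\Z^{k+1}$. Take $v$
from Lemma~\ref{matrix}(2). If $\alpha_z=0$, then all $Z_i(\alpha_z)$ vanish.
Otherwise $\alpha_x\in T_{r-1}$, so $M(a+\alpha_x)v=0$. In both cases
$F_\alpha v=r!\,f(a+\alpha_x,|\alpha_z|)$, and this is nonzero exactly for
$\alpha=b-\hat a$. Multiplying (\ref{rows}) by $v$ gives
$R_{b-\hat a}(\hat a)=0$.
\end{proof}

\subsection{Several signals}

If several signals are allowed, then the variables $y$ and $z$ are not needed,
and the degree is about half as large.

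\begin{Th}\label{several}
From $Q$ and $d\ge2$ one can compute a finite set $\Omega$ of vector-valued
integer polynomials of degree at most $d$ in $k$ variables such that
$\lag(\Omega)=1$ if $Q$ is unsolvable, and $\B_{d-1}(\Omega)$ is
infinite-dimensional if $Q$ is solvable.
\end{Th}

\begin{proof}
Apply Lemma~\ref{matrix} with $r=d$, and let $\Omega$ consist of the nonzero
columns of
$$P(x)=\left[\begin{array}{c}G(x,0)\\M(x)\end{array}\right].$$
If $Q$ is unsolvable, then no nonzero element of the span of $\Omega$ vanishes
at a lattice point. Lemma~\ref{windows}(3) gives $\lag(\Omega)=1$.

Let $x^*\in\N_0^k$ be a zero of $Q$ and put $w=[\one_{x^*},0,\dots,0]^T$. If a
window $a+T_{d-1}$ contains $x^*$, choose $f\in\C[x]$ of degree less than $d$
that agrees with $\one_{x^*}$ on it. For the vector $v$ of
Lemma~\ref{matrix}(2), we have $w=Pv$ on this window. On all other windows of
order $d-1$ we have $w=0$. So $w\in\B_{d-1}(\Omega)$ by
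Lemma~\ref{windows}(1).
\end{proof}

\section{Algorithms for signals of degree at most $2r$}\label{decide}

Throughout this section, let $0\ne p=[p_1,\dots,p_m]^T\in\Q[t]^m$ and $r\ge1$.
All windows have order $r$. Put $D=T_r-T_r$. An integer vector lies in $D$ if
and only if its positive entries sum to at most $r$ and its negative entries
sum to at least $-r$. Two points of $\N_0^n$ lie in a common window if and only
if their difference is in $D$: take their componentwise minimum as the corner
of the window.

From now on, paths and connectedness refer to steps in $D$. Let $\Gamma$ be the
resulting graph on the vertex set $\{t\in\N_0^n\mid p(t)\ne0\}$.

\subsection{Reduction to connectivity}

Let $I=\{i\mid\Delta_i^r\bullet p=0\}$. Let $U$ be the space of all
$w:\N_0^n\to\C^m$ that are polynomials of degree less than $r$ in each $t_i$
with $i\in I$, and that vanish whenever $t_j\ge r$ for some $j\notin I$. This
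space is finite-dimensional.

\begin{Proposition}\label{reduction}
Let $\deg p\le2r$. Then $\lag(p)\le r$ if and only if $\Gamma$ is connected and
$U\cap\B_r(p)\subseteq\C p$. The last inclusion is decidable.
\end{Proposition}

\begin{proof}
The signal that equals $p$ on one component of $\Gamma$ and $0$ elsewhere
agrees on each window with $p$ or with $0$. It lies in $\B_r(p)$ by
Lemma~\ref{windows}(1). So both conditions are necessary.

Conversely, assume both conditions and let $w\in\B_r(p)$. By
Lemma~\ref{windows}(2), $w$ is a constant multiple of $p$ on each window that
contains a vertex. Since $\Gamma$ is connected, the constant is always the
same. Subtracting a multiple of $p$, we may assume that it is zero. It remains
to show that $w\in U$. The equations $\Delta_i^r\bullet w=0$ for $i\in I$ hold
by the definition of $\B_r(p)$. So we have to prove that $w(b)\ne0$ and
$b_i\ge r$ imply $i\in I$.

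Say $i=1$, and write $t=(t_1,t')$ and $b=(b_1,b')$. No window containing $b$
contains a vertex, so $p$ vanishes on $(b+D)\cap\N_0^n$. Consider the Newton
expansion
$$p=\sum_{\beta\in\N_0^{n-1}}c_\beta(t_1)\binom{t'-b'}{\beta},
\qquad\deg c_\beta\le2r-|\beta|.$$
Here $c_\beta(t_1)$ is a linear combination of the values $p(t_1,b'+\beta')$
with $0\le\beta'\le\beta$ componentwise. If $|\beta|\le r$, these values vanish
for the $2r-|\beta|+1$ integers $t_1$ with $-r\le t_1-b_1\le r-|\beta|$. Hence
$c_\beta=0$. All remaining $c_\beta$ have degree less than $r$, so $1\in I$.

Finally, let $R$ be a kernel representation of $\B_r(p)$ and let $w\in U$. Then
$R\bullet w$ vanishes whenever $t_j\ge r$ for some $j\notin I$. For each of the
finitely many other values of $(t_j)_{j\notin I}$, it is a polynomial in
$(t_i)_{i\in I}$. Thus $U\cap\B_r(p)$ can be computed by linear algebra and
compared with $U\cap\C p$. The latter is $\C p$ if $I=\{1,\dots,n\}$, and zero
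otherwise.
\end{proof}

\subsection{Points in general position}

The next lemma needs no assumption on the degree. We use the fact that a
polynomial or an algebraic set which is invariant under translation by $\gamma$
is invariant under translation by every complex multiple of $\gamma$.

\begin{Lemma}\label{generic}
There is an algorithm that either certifies that $\Gamma$ is disconnected, or
returns $0\ne q\in\Q[t]$ such that all points of $\N_0^n$ with $q\ne0$ are
vertices and lie in the same component of $\Gamma$.
\end{Lemma}

\begin{proof}
We may assume $p_1\ne0$. For an irreducible factor $f\in\Q[t]$ of $p_1$, put
\begin{align*}
\Lambda_f&=\{\gamma\in\Z^n\mid f(t+\gamma)=f(t)\},\\
N_f&=\{\gamma\in\Z^n\mid f(t)\mbox{ divides }p_j(t+\gamma)\mbox{ for all }j\}.
\end{align*}
The lattice $\Lambda_f$ is given by the linear condition
$\sum_i\gamma_i\,\partial f/\partial t_i=0$, and $\Z^n/\Lambda_f$ is free of
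positive rank. We call this the rank of $f$. As $p_1$ has finitely many
factors, $N_f$ is a finite, possibly empty, union of cosets of $\Lambda_f$.

\emph{Factors of rank one.} Here $f=\phi(\lambda(t))$ with an irreducible
univariate polynomial $\phi$ and a surjective linear form $\lambda:\Z^n\to\Z$.
Call $f$ negligible if $\phi$ has no integer root, or if all nonzero
coefficients of $\lambda$ have the same sign. A negligible factor has no
integer zero whose coordinates all exceed a computable bound.

If $f$ is not negligible, we may write $f=\lambda-c$ with $c\in\Z$. Then
$N_f=\lambda^{-1}(B)$, where $B$ is the finite and computable set of $j\in\Z$
such that $p$ vanishes on the hyperplane $f=j$. Choose a positive integer $L_0$
with $B\subset(-L_0,L_0)$. The half-spaces $\lambda\ge L_0$ and
$\lambda\le-L_0$ of $\Z^n$ are connected. So it is a finite problem to decide
whether $L_0$ can be reached from $-L_0$ in $\Z\setminus B$ by steps in
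$\lambda(D)$.

Suppose it cannot. Since $\lambda$ has coefficients of both signs, $\Gamma$ has
vertices with $f\ge L_0$ and vertices with $f\le-L_0$. A path between them
would be mapped by $f$ to a path in $\Z\setminus B$. So $\Gamma$ is
disconnected, and we stop. Otherwise we lift a path from $-L_0$ to $L_0$, and
see that the two half-spaces lie in one component of $\Z^n\setminus N_f$.

\emph{Detours.} Suppose that we have not stopped. Let $f$ be any factor that is
not negligible, and let $e_i\notin\Lambda_f$. For every sufficiently large $L$,
there is a finite connected set $P_{f,i}$ with
$$\{je_i\mid L\le|j|\le2L\}\subseteq P_{f,i}\subseteq\Z^n\setminus N_f.$$
For rank one, this has just been shown. For higher rank, choose $e_{i'}$
independent of $e_i$ modulo $\Lambda_f$. The plane $\Z e_i+\Z e_{i'}$ meets
$N_f$ in a finite set, and we can walk around this set. Membership in $N_f$ is
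decidable, so a common $L$ and the sets $P_{f,i}$ can be found by search.

For $\gamma\in P_{f,i}$, some $p_j(t+\gamma)$ is coprime to $f$. By
elimination we find a nonzero polynomial
$q_{f,i,\gamma}\in\langle f,p_j(t+\gamma)\rangle$ that does not involve $t_i$.
Let $L'$ exceed the bounds for the negligible factors and the absolute values
of all coordinates occurring in the sets $P_{f,i}$. Define $q$ as the product
of all $q_{f,i,\gamma}$, all $p_1(t+je_i)$ with $|j|\le2L$, and all $t_i-j$
with $0\le j\le L'$, where $1\le i\le n$.

\emph{Joining two points.} Let $a,a'\in\N_0^n$ with $q(a)q(a')\ne0$. First
suppose that $a'-a$ is a positive multiple of $e_i$. Call a lattice point $b$
of the segment from $a$ to $a'$ clear if $p(b+je_i)\ne0$ for $0\le j<L$. The
point $a$ is clear. Let $b$ be clear and at distance at least $2L$ from $a'$,
and put $b^*=b+Le_i$. If $p(b^*)\ne0$, then we move to the clear point $b+e_i$.

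Otherwise $f(b^*)=0$ for some factor $f$ of $p_1$. This factor is not
negligible, since all coordinates of $b^*$ exceed $L'$. Moreover
$e_i\notin\Lambda_f$, since $f(a)\ne0$. For $\gamma\in P_{f,i}$ we have
$q_{f,i,\gamma}(b^*)=q_{f,i,\gamma}(a)\ne0$, and therefore
$p(b^*+\gamma)\ne0$. So $b^*+P_{f,i}$ is a connected set of vertices. It joins
$b$ to $b+2Le_i$ and shows that this point is clear.

Continuing in this way, we come within distance $2L$ of $a'$. There $p$ has no
zeros on the segment, so we reach $a'$.

For arbitrary $a,a'$, choose $a''\in\N_0^n$ such that $q$ is nonzero at all
points
$$(a''_1,\dots,a''_i,a_{i+1},\dots,a_n)\quad\mbox{and}\quad
(a''_1,\dots,a''_i,a'_{i+1},\dots,a'_n),\qquad1\le i\le n.$$
This is possible, since each condition asks for the nonvanishing of a nonzero
polynomial in $a''$. By the first case, both $a$ and $a'$ are joined to $a''$.
\end{proof}

\subsection{The remaining components}

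Further components of $\Gamma$ may lie in the hypersurface $q=0$. Finding them
amounts to finding lattice points on certain algebraic sets. We show that for
$\deg p\le2r$ these sets can be replaced by affine subspaces. The reason is the
following fact about two variables.

\begin{Lemma}\label{plane}
Let $r\ge2$ and let $C\subset\Z^2$ be finite and nonempty. If $f\in\C[x,y]$ has
no zero on $C$ and vanishes on $(C+D)\setminus C$, then $\deg f>2r$.
\end{Lemma}

\begin{proof}
Suppose $\deg f\le2r$. On a horizontal line meeting $C$, the polynomial $f$ is
not identically zero, and it has $r$ zeros on either side of $C$. So the
coefficient of $x^{2r}$ is a nonzero constant, and $f(\cdot,y)$ has exactly
$2r$ roots $\rho_1,\dots,\rho_{2r}$ for every $y$, counted with multiplicity.
The coefficient of $x^{2r-j}$ has degree at most $j$ in $y$. Hence the mean and
the variance of the roots,
$$\mu(y)=\frac1{2r}\sum_j\rho_j,\qquad
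\sigma(y)=\frac1{2r}\sum_j\rho_j^2-\mu(y)^2,$$
are polynomials of degree at most $1$ and $2$, respectively.

Each point in the top row of $C$ forces $2r$ consecutive zeros in the row above
it. So the top row has only one point, say $(0,0)$. We claim that for $y=0,1,2$
the roots are
\begin{equation}\label{roots}
-r,\dots,-1\quad\mbox{and}\quad1-y,\dots,r-y.
\end{equation}
For $y=0,1$, all these roots are prescribed by the hypothesis. Thus
$\mu(y)=-y/2$. For $y=2$, the roots $-r,\dots,r-2$ are prescribed, because
$r\ge2$. As $\mu(2)=-1$, the last root is $-1$. This proves (\ref{roots}).
Consequently
$$\sigma(y)=\frac{r^2-1}{12}+\frac{(r+1-y)^2}{4}$$
for three values of $y$, and hence identically.

Let $y_0\le-1$ be the row just below the bottom row of $C$. As in row $1$, its
roots are $2r$ consecutive integers, so $\sigma(y_0)=\sigma(1)$. But the
formula gives $\sigma(y_0)>\sigma(1)$.
\end{proof}

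For $r=1$ the lemma fails, as $f=x^2+xy+y^2-1$ and $C=\{(0,0)\}$ show. This
case gets a separate argument in the next proof.

\begin{Th}\label{connectivity}
There is an algorithm that, given $r$ and $p$ with $\deg p\le2r$, decides
whether $\Gamma$ is connected.
\end{Th}

\begin{proof}
We may assume that Lemma~\ref{generic} has returned a polynomial $q$. Then one
component of $\Gamma$ is Zariski dense in $\C^n$, and all others lie in
$\cY_0=\{t\in\C^n\mid q(t)=0\}$.

Let $\cZ\subset\C^n$ be the union of the zero set of $p$ and the hyperplanes
$t_i=-j$ with $1\le i\le n$ and $1\le j\le r$. Let $\hat\Gamma$ be the graph on
$\C^n\setminus\cZ$ with steps in $D$. A step changes each coordinate by at most
$r$, so no path in $\hat\Gamma$ leaves $\N_0^n$. Thus the components of
$\Gamma$ are components of $\hat\Gamma$. Define algebraic sets over $\Q$ by
$$\cY_{j+1}=\{t\in\cY_j\mid t+D\subseteq\cY_j\cup\cZ\}.$$
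This descending chain becomes stationary, and its limit $\cY$ is reached as
soon as two consecutive terms agree. So $\cY$ and its irreducible components,
which are defined over $\overline{\Q}$, can be computed \cite{GP}. By
induction, every component of $\hat\Gamma$ contained in $\cY_0$ is contained in
$\cY$. Moreover $\cY+D\subseteq\cY\cup\cZ$, so $\cY\setminus\cZ$ is a union of
components of $\hat\Gamma$.

Let $\cX\not\subseteq\cZ$ be an irreducible component of $\cY$, and let $\cH$
be its affine hull. Put $\Lambda=\{\gamma\in\Z^n\mid\cX+\gamma=\cX\}$. Then
$\Z^n/\Lambda$ is free, and it has positive rank because $\cX\ne\C^n$. Choose a
point $c\in\cX$ that is generic over $\overline{\Q}$, that is, every algebraic
set over $\overline{\Q}$ containing $c$ contains $\cX$. Then $c\notin\cZ$.
Write the component of $c$ in $\hat\Gamma$ as $c+S$ with $S\subseteq\Z^n$.

\emph{Step 1: $S$ lies in finitely many cosets of $\Lambda$.} Let $\gamma\in S$
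and fix a path from $c$ to $c+\gamma$. The points $t$ for which the translated
path from $t$ to $t+\gamma$ avoids $\cZ$ form a Zariski open set containing
$c$. On this set, $\cY$ and $\cY-\gamma$ coincide. Hence $\cX+\gamma$ is again
an irreducible component of $\cY$, and there are only finitely many of these.

\emph{Step 2: if $\gamma\in\Z^n$ and $\cX+\gamma\subseteq\cZ$, then
$\cH+\gamma\subseteq\cZ$.} Let $J$ be the set of $i$ for which $t_i$ is not
constant on $\cX$, and let $\Z^J\subset\C^J$ be spanned by the corresponding
unit vectors. Then $\Lambda\subseteq\Z^J$, and $\cX-c$ lies between the complex
span of $\Lambda$ and $\C^J$. If $\Z^J/\Lambda$ has rank at most one, then by
irreducibility $\cX-c$ is one of these two spaces. In this case $\cX=\cH$, and
there is nothing to prove.

Otherwise there are $i,j\in J$ such that $e_i$ and $e_j$ are independent modulo
$\Lambda$. The coordinates of $c$ with index in $J$ are transcendental. So a
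point of $c+\Z^J$ belongs to $\cZ$ only if $p$ vanishes there. By Step 1, the
set
$$C=\{(x,y)\in\Z^2\mid xe_i+ye_j\in S\}$$
is finite. The vector $p(c+xe_i+ye_j)$ is nonzero on $C$ and zero on
$(C+D)\setminus C$, and the same holds for a suitable linear combination of its
entries. By Lemma~\ref{plane}, we must have $r=1$, and so $\deg p\le2$.

Put $N=\{\beta\in\Z^J\mid p(c+\beta)=0\}$. Since $c$ is generic, $p$ vanishes
on $\cX+\beta$ for $\beta\in N$, and $N+\Lambda=N$. For each $\ell\in J$ with
$e_\ell\notin\Lambda$, the set $S\cap\Z e_\ell$ is finite, so $N$ contains a
positive and a negative multiple of $e_\ell$. In particular $N\ne\emptyset$,
and the differences of elements of $N$ span $\C^J$.

Let $f$ be an entry of $p$ and let $B$ be its constant Hessian matrix. For
$\beta,\beta'\in N$, the affine function
$$f(t+\beta)-f(t+\beta')=(\beta-\beta')^TBt+\mbox{const}$$
vanishes on $\cX$, and hence on $\cH$. Every direction vector $v$ of $\cH$ lies
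in $\C^J$, so we conclude that $v^TBv=0$. Thus the entries of $p$ are affine
functions on each translate of $\cH$. Now an irreducible set
$\cX+\gamma\subseteq\cZ$ lies in the zero set of $p$ or in one of the added
hyperplanes. In either case its affine hull $\cH+\gamma$ does so as well.

\emph{Step 3: for $t\in\cH\setminus\cZ$, the component of $t$ in $\hat\Gamma$
is not Zariski dense.} If $\gamma\in(S+D)\setminus S$, then $c+\gamma\in\cZ$.
Hence $\cX+\gamma\subseteq\cZ$, and $t+\gamma\in\cZ$ by Step 2. So the
component of $t$ is contained in $t+S$. By Step 1, it lies in finitely many
proper affine subspaces.

It follows that $\Gamma$ is disconnected if and only if one of the finitely
many spaces $\cH$ contains a vertex of $\Gamma$. Indeed, by Step 3 such a
vertex is not in the dense component. Conversely, a vertex outside the dense
component lies in $\cY\setminus\cZ$, and hence in some $\cX\subseteq\cH$.

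This condition can be tested. Expanding the equations of $\cH$ in a basis of
their coefficient field, we describe $\cH\cap\N_0^n$ by linear equations over
$\Q$. Such a set can be written effectively as a finite union of sets
$a_0+\N_0a_1+\dots+\N_0a_\ell$ with $a_0,\dots,a_\ell\in\N_0^n$, see \cite{GS}.
A set of this form contains a vertex if and only if
$p(a_0+\tau_1a_1+\dots+\tau_\ell a_\ell)$ is not the zero polynomial in
$\tau_1,\dots,\tau_\ell$.
\end{proof}

\section{Consequences for linear exact modeling}

The degree bounds of the last two sections fit together without a gap.

\begin{Th}\label{threshold}
\begin{enumerate}
\item There is an algorithm that, given $n,m,r\ge1$ and
$0\ne p\in\Q[t_1,\dots,t_n]^m$ with $\deg p\le2r$, decides whether
$\lag(p)\le r$.
\item For every $r\ge1$ there is $n$ such that, for every $d\ge2r+1$, the
condition $\lag(p)\le r$ is undecidable for $p\in\Z[t_1,\dots,t_n]$ of degree
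$d$. This remains true if it is known in advance that either $\lag(p)=1$ or
$\B_r(p)$ is infinite-dimensional.
\end{enumerate}
\end{Th}

\begin{proof}
Part 1 follows from Proposition~\ref{reduction} and
Theorem~\ref{connectivity}. For part 2, apply Theorem~\ref{single} to the
polynomials $Q_\nu$, with $g=1$ and $u=(r+1)^{c_0}$.
\end{proof}

\begin{ex}
Take $r=1$. Whether the $\VMPUM$ has a first order representation is decidable
for quadratic signals, and undecidable for cubic signals.
\end{ex}

A \textbf{modeling algorithm} for a class of data with rational coefficients is
an algorithm that terminates on every member of the class and returns a kernel
representation of its $\VMPUM$ over $\mathcal{S}_n$. The methods of \cite{SLZ}
are examples. We put no restriction on the running time, the number of
equations, or the degrees of their coefficients.

\begin{Th}\label{algorithms}
\begin{enumerate}
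\item There is a modeling algorithm for single signals, with arbitrary $n$ and
$m$, whose output has order at most
$$\max\{\lag(p),\ \lceil\deg(p)/2\rceil\}.$$
\item For every $d\ge3$ there is $n$ such that every modeling algorithm for
scalar signals of degree $d$ in $n$ variables returns order at least
$\lceil d/2\rceil$ for infinitely many signals of lag one.
\item For every $0<\varepsilon<1$ there is $n$ such that, for all sufficiently
large $d$, every modeling algorithm for scalar signals of degree $d$ in $n$
variables returns order greater than $d/2-d^\varepsilon$ for infinitely many
signals of lag at most $d^\varepsilon$.
\item There is $n$ such that, for every $d\ge2$, every modeling algorithm for
finite sets of vector-valued signals of degree at most $d$ in $n$ variables
returns order at least $d$ for infinitely many sets of lag one.
\end{enumerate}
\end{Th}

\begin{proof}
For part 1, let $d=\deg p$. Using Theorem~\ref{threshold}(1), find the least
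$r\ge\max\{1,\lceil d/2\rceil\}$ with $\lag(p)\le r$. By Corollary~\ref{span},
the search ends at $r=d+1$ at the latest. Return a kernel representation of
$\B_r(p)$ of order at most $r$.

The other parts share one argument. Suppose that $g\le r$ and that $\Omega_\nu$
is a computable sequence of data with $\lag(\Omega_\nu)\le g$ for unsolvable
$Q_\nu$, and $\lag(\Omega_\nu)>r$ for solvable $Q_\nu$. Assume that a modeling
algorithm returns order at most $r$ for all data of lag at most $g$, apart from
finitely many exceptions. Then $Q_\nu$ is unsolvable if and only if
$\Omega_\nu$ is one of the exceptions or the output for $\Omega_\nu$ has order
at most $r$. This can be tested, a contradiction.

For part 2, use Theorem~\ref{single} with $g=1$, $r=\lceil d/2\rceil-1$ and
$u=(r+1)^{c_0}$.

For part 3, fix $u$ with $\varepsilon(u-1)>c_0$, and put
$g=\lfloor d^\varepsilon\rfloor$ and $r=\lceil d/2\rceil-g$. Then
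$2r+2g-1\le d$ and $r\ge d/2-d^\varepsilon$. For large $d$ we also have
$g\le r$ and
$$\binom{u+g-1}{g}\ge\frac{g^{u-1}}{(u-1)!}\ge(r+1)^{c_0}.$$
So Theorem~\ref{single} applies with $n=k+2u+2$, which does not depend on $d$.

For part 4, use Theorem~\ref{several}, with $n=k$, $g=1$ and $r=d-1$.
\end{proof}

\section*{Conclusion}

The $\VMPUM$ of a polynomial signal over the difference algebra is computable,
but a representation of least order is not. For a single signal of degree $d$
in arbitrarily many variables, the order can be minimized down to
$\lceil d/2\rceil$, and for $d\ge3$ this limit is exact. For $d\le2r$, the
exactness of the equations of order $r$ depends only on linear Diophantine
conditions. From $d=2r+1$ on, it can encode Hilbert's tenth problem.

Two questions are not settled here. For finite sets of signals, the
corresponding limit is $d$ or $d+1$, depending on whether $\lag(\Omega)\le d$
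is decidable. For single signals in a fixed number of variables, we do not know
whether the term $d^\varepsilon$ in Theorem~\ref{algorithms}(3) can be removed.
We also claim no complexity bound for the algorithm of Section~\ref{decide}.

\begin{thebibliography}{99}

\bibitem{AP08} S.~A. Abramov, M. Petkov\v{s}ek. Dimensions of solution spaces
of $H$-systems. \emph{J. Symbolic Comput.} 43 (2008), 377--394.

\bibitem{AP12} S.~A. Abramov, M. Petkov\v{s}ek. On polynomial solutions of
linear partial differential and ($q$-)difference equations. In \emph{Computer
Algebra in Scientific Computing}, LNCS 7442, Springer, 2012, 1--11.

\bibitem{APo} S. Abramov, G. Pogudin. On the dimension of the solution space of
linear difference equations over the ring of infinite sequences.
arXiv:2311.02219.

\bibitem{ABLMS} D. Andres, M. Brickenstein, V. Levandovskyy,
J. Mart\'in-Morales, H. Sch\"onemann. Constructive $D$-module theory with
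\textsc{Singular}. arXiv:1005.3257.

\bibitem{AW} A.~C. Antoulas, J.~C. Willems. A behavioral approach to linear
exact modeling. \emph{IEEE Trans. Automat. Control} 38 (1993), 1776--1802.

\bibitem{DL} J. Denef, L. Lipshitz. Power series solutions of algebraic
differential equations. \emph{Math. Ann.} 267 (1984), 213--238.

\bibitem{GS} S. Ginsburg, E.~H. Spanier. Semigroups, Presburger formulas, and
languages. \emph{Pacific J. Math.} 16 (1966), 285--296.

\bibitem{GP} G.-M. Greuel, G. Pfister. \emph{A Singular Introduction to
Commutative Algebra}. 2nd edition, Springer, 2008.

\bibitem{KW} M. Kuijper, J.~C. Willems. On constructing a shortest linear
recurrence relation. \emph{IEEE Trans. Automat. Control} 42 (1997), 1554--1558.

\bibitem{M} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press,
1993.

\bibitem{P} G. Payne. \emph{Multivariate Hypergeometric Terms}. PhD thesis,
Pennsylvania State University, 1997. arXiv:1412.7214.

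\bibitem{SLZ} K. Schindelar, V. Levandovskyy, E. Zerz. Exact linear modeling
using Ore algebras. arXiv:1004.2924.

\bibitem{Z} E. Zerz. The discrete multidimensional MPUM. \emph{Multidimens.
Syst. Signal Process.} 19 (2008), 307--321.

\bibitem{ZLS} E. Zerz, V. Levandovskyy, K. Schindelar. Exact linear modeling
with polynomial coefficients. \emph{Multidimens. Syst. Signal Process.} 22
(2011), 55--65.

\end{thebibliography}

\end{document}
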